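# How often does the eigenvalue ratio miscount the factors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of factors in a $p\times T$ panel is often estimated by maximizing the ratio of consecutive eigenvalues of a Gram matrix over indices up to a cap $L$. We determine the error probability of this estimator for every cap and every shape of the panel, for a class of smooth, dependent and possibly non-Gaussian errors. With $K\ge2$ factors and signal-to-noise ratio $\theta$, it lies between $(c/\theta)^{\gamma}$ and $(C/\theta)^{\gamma}$, where $\gamma=\min\{(p-L)(T-L)/2,\,(T-K+1)/4\}$. Consistency therefore needs no cap, but without one the error decays only polynomially on nearly square panels. There we find its exact asymptotics, with a constant that depends on neither the distribution nor the dependence of the errors. The proof gives hard-edge universality for vector time series through a convexity argument. We also find the minimax error probability for pervasive factors, and show that the ratio estimator attains at most half of the optimal exponent.

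Keywords: Approximate factor model; eigenvalue ratio; Gram matrix; hard edge; non-asymptotic analysis; universality

## 1. Introduction

The two Gram matrices $\mathbf Y\mathbf Y^\top$ and $\mathbf Y^\top\mathbf Y$ of a $p\times T$ data matrix have the same nonzero eigenvalues, and most rules for choosing a number of principal components look for a drop among them. The usual setting is the factor model
$$\mathbf Y=\mathbf A\mathbf F^\top+\mathbf U,\tag{1.1}$$
with $p\times K$ loadings $\mathbf A$, $T\times K$ factors $\mathbf F$, and errors $\mathbf U=(\boldsymbol u_1,\dots,\boldsymbol u_T)$ that may be dependent across series and over time. Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be the eigenvalues of $T^{-1}\mathbf Y\mathbf Y^\top$. For a cap $L<\min(p,T)$, the eigenvalue ratio estimator is
$$\widehat K_L=\operatorname{argmax}_{1\le i\le L}\ \widehat\lambda_i/\widehat\lambda_{i+1}.\tag{1.2}$$

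Ahn and Horenstein [1] proved consistency when the noise eigenvalues below the cap all have one order of magnitude. This excludes the bottom of the spectrum when $p/T\to1$. Lam and Yao [15] also cap the search in their autocovariance version, while ridge variants add a tuning constant to the eigenvalues (Zhu, Wang, and Zhu [24]). Zhang, Zhou, and Wang [23] depart from this practice in two ways. They search the whole spectrum, and they ask for the probability of error rather than for consistency alone. Their Theorem 4.1 states the bound
$$\exp\big[-\{C_1\sqrt{\max(p,T)}-C_2\sqrt{\min(p,T)}\}^2\big].\tag{1.3}$$
This raises the question that we study: *what is the true error probability of (1.2), and how does it depend on the cap?* Error exponents are known for some tests of one signal in white Gaussian noise (Bianchi et al. [5]). We know of no matching bounds for (1.2), even for such noise.

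The question involves the smallest singular values of $\mathbf Y$. For Gaussian matrices, their size was found by Edelman [9] and Szarek [20]. Upper bounds at the same scale are known for independent entries (Wei [22], Fernandez and Polavarapu [11]). Their limit law is universal for i.i.d. entries (Tao and Vu [21]) and for complex Wishart matrices with a general covariance (Hachem, Hardy, and Najim [12]). Atkin, Charlier, and Zohren [2] computed the law of the ratio of the two smallest eigenvalues in the complex white case. We need ratios under joint serial and cross-sectional dependence, and we need them far in the tail.

Our *main contribution* is a two-sided bound on $\mathbb P(\widehat K_L\ne K)$ for all $p$, $T$ and $L$, together with exact and universal asymptotics for nearly square panels. Two mechanisms compete. The noise can be nearly rank deficient, or the realized factors can be nearly collinear. The second mechanism also shows that (1.3) needs correction when $p$ is much larger than $T$.

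Section 2 gives the notation and conditions, and Section 3 states the main results. Section 4 applies them to the choice of the cap and compares (1.2) with the best possible estimator. Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Notation and preliminary conditions

### 2.1. Notation

Put
$$n=\min(p,T),\quad N=\max(p,T),\quad d=N-n,\quad \nu_i=(n-i)(N-i),\quad h=T-K+1.$$
Thus $\nu_i$ is the codimension of the set of matrices of rank $i$. The singular values of $\mathbf X$ are $s_1(\mathbf X)\ge s_2(\mathbf X)\ge\cdots$, with $s_0=\infty$. We write $s_i=s_i(\mathbf Y)=(T\widehat\lambda_i)^{1/2}$. The spectral or Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\mathbb F}$, and $|V|_r=(\mathbb E|V|^r)^{1/r}$. The matrix $\mathbf G$, or $\mathbf G_{a\times b}$, has independent standard normal entries. Unless stated otherwise, positive constants depend only on $K$ and on the number $\kappa\ge1$ below.

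### 2.2. Conditions

**Definition 2.1.** A random matrix $\mathbf X$ is *smooth* if it has a positive density $f$ such that $\log f(\cdot)+\|\cdot\|_{\mathbb F}^2/2$ is convex. It is *regular* if it is smooth and integrable and there is a random matrix $\tau$, possibly on a larger probability space, with two properties.

(a) For every bounded $C^1$ matrix-valued map $\Phi$ with bounded derivative,
$$\mathbb E\langle\mathbf X,\Phi(\mathbf X)\rangle=\mathbb E\sum_{i,t,j,s}\tau_{it,js}\,\partial_{js}\Phi_{it}(\mathbf X).\tag{2.1}$$

(b) Both $\tau$ and its partial transpose $\widetilde\tau_{is,jt}=\tau_{it,js}$ have spectral norm at most $\kappa$.

Smoothness and regularity are unchanged by transposing $\mathbf X$.

**Condition 2.1.** We have $1\le K\le n-2$, and the eigenvalues of the deterministic matrix $\mathbf A^\top\mathbf A$ lie in $[\theta N/T,\ \kappa\theta N/T]$.

The largest noise eigenvalue has order $N/T$, so $\theta$ is the signal-to-noise ratio. Pervasive factors, for which $\mathbf A^\top\mathbf A\asymp p\mathbf I$, correspond to $\theta=n$. Weaker factors are allowed.

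**Condition 2.2.** The matrices $\mathbf F$ and $\mathbf U$ are independent and regular.

Smoothness is a non-degeneracy assumption. Some such assumption is needed, since a duplicated series makes the last ratio infinite when $p\le T$. The matrix $\tau$ is a Stein kernel. For a centred Gaussian matrix it is the covariance of the entries. Since (1.2) is scale invariant, and $\mathbf A$ can absorb the scale of $\mathbf F$, regularity of a constant multiple is enough.

**Proposition 2.1.** *In each case below, a constant multiple of $\mathbf U$ is regular. The multiple and $\kappa$ depend only on $b,B>0$.*

(i) *$\boldsymbol u_t$ is a centred stationary Gaussian process with spectral density between $b\mathbf I$ and $B\mathbf I$.*

(ii) *$\boldsymbol u_t=H_t(\boldsymbol z)+b\boldsymbol e_t$, where the $\boldsymbol z_r$ $(r\in\mathbb Z)$ and $\boldsymbol e_t$ are independent standard Gaussian vectors, $H_t(\boldsymbol z)$ is centred and square integrable, and $\|H_t(\boldsymbol z)-H_t(\boldsymbol z')\|\le\sum_ra_{t-r}\|\boldsymbol z_r-\boldsymbol z'_r\|$ with $a_r\geq0$ and $\sum_ra_r\le B$.*

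(iii) *$\boldsymbol u_t=\sum_r\mathbf B_r\boldsymbol e_{t-r}$ has spectral density at least $b\mathbf I$, $\sum_r\|\mathbf B_r\|\le B$, and the $\boldsymbol e_t$ are i.i.d. and centred with density $e^{-V}$, where $b\mathbf I\preceq\nabla^2V\preceq B\mathbf I$.*

The covariance need not be separable, and the matrices $\mathbf B_r$ need not commute. Case (ii) covers nonlinear and nonstationary series observed with measurement error.

## 3. Main results

**Theorem 3.1 (Error probability for every cap).** *There are $c,C,\theta_0>0$ such that, under Conditions 2.1–2.2 with $K\ge2$, $\theta\ge\theta_0$ and $K<L<n$,*
$$\Big(\frac c\theta\Big)^{\gamma_L}\le\mathbb P(\widehat K_L\ne K)\le\Big(\frac C\theta\Big)^{\gamma_L},\qquad\gamma_L=\min\Big\{\frac{(p-L)(T-L)}2,\ \frac{T-K+1}4\Big\}.$$
*For $K=1$ the upper bound holds, and the lower bound holds whenever the first term attains the minimum.*

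No relation between $p$, $T$ and $\theta$ is assumed, and there is no logarithmic factor or additive remainder. The first term of $\gamma_L$ is the cost of shrinking the last $n-L$ eigenvalues by a factor $\theta$. The second is the cost of shrinking $\widehat\lambda_K$ by a factor $\sqrt\theta$. At that point the ratio above $\widehat\lambda_K$ overtakes the ratio below it, although the factor is still far above the noise.

When the exponent is bounded, we can identify the constant.

**Theorem 3.2 (Exact asymptotics for nearly square panels).** *Fix $K$, $\kappa$, $d=|p-T|$ and $k=n-L$, and let $n,\theta\to\infty$. Under Conditions 2.1–2.2,*
$$\mathbb P(\widehat K_L\ne K)=\{c_{k,d}+o(1)\}\ \mathbb E\big[(\widehat\lambda_{K+1}/\widehat\lambda_K)^{k(k+d)/2}\big],$$
*where $c_{k,d}\in[1,\infty)$ depends only on $k$ and $d$. For the uncapped estimator,*
$$c_{1,d}=\frac1{(d+1)!}\lim_{m\to\infty}\mathbb E\big\{\sqrt m\,s_m(\mathbf G_{(m+d+2)\times m})\big\}^{d+1},\qquad c_{1,1}=\frac{e^2-1}2.$$

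To first order, the distribution and dependence of the data thus affect the error only through the ratio at the true index. The reason is the next result.

**Theorem 3.3 (Universality of the last ratios).** *Fix $K\ge0$, $\kappa$ and $d$. Let $\mathbf Y=\mathbf M+\mathbf U$, where $\mathbf U$ is regular and $\mathbf M$ is independent of $\mathbf U$ with rank at most $K$. For each fixed $k$, the vector $(\widehat\lambda_{n-j}/\widehat\lambda_{n-j+1})_{j=1}^k$ converges in law as $n\to\infty$, and the limit is the same as for $\mathbf Y=\mathbf G$.*

Unlike the results of [12, 21], this theorem allows dependent columns. Its proof uses no local law. Smoothness makes the singular value density a convex tilt of the Gaussian one, so the extra force on a singular value increases with its size. A change of variables bounds a harmonic sum of these forces. Since the harmonic series diverges, the force on the smallest singular values must vanish.

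The change of variables is a form of the loop equation of Johansson [13]. Describing a limit through its conditional laws follows Dereudre et al. [8] and, at the hard edge, Molag and Stevens [16]. For shifted Gaussian matrices, the stochastic comparison in Lemma C.1 is due to Śniady [19]; see Banks et al. [4] for the real case.

## 4. Applications in high-dimensional statistics

### 4.1. Choice of the cap

Theorem 3.1 and the inequality $\gamma_L\ge1/2$ give the following at once.

**Corollary 4.1.** *Under Conditions 2.1–2.2, the uncapped estimator is consistent whenever $\theta\to\infty$, for arbitrary $p$ and $T$. If $K\ge2$ and $\theta=n\to\infty$, then*
$$\log\mathbb P(\widehat K_{n-1}\ne K)\sim-\min\Big\{\frac{|p-T|+1}2,\ \frac T4\Big\}\log n.$$

With pervasive factors and $p=T$, the error has exact order $n^{-1/2}$. Suppose instead that $|p-T|=1$, $\mathbf A^\top\mathbf A=p\mathbf I$, and $\mathbf F$ and $\mathbf U$ are standard Gaussian. Then $n\widehat\lambda_{K+1}/\widehat\lambda_K\to4$ in probability, and in mean by (A.2). Theorem 3.2 gives an error of $\{2(e^2-1)+o(1)\}/n$.

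A cap improves the exponent only when $|p-T|<T/2$. Once $\sqrt{T/2}$ eigenvalues have been discarded, lowering it further gains nothing in the exponent.

Now take $K=2$, $\mathbf A^\top\mathbf A=\operatorname{diag}(2p,p)$ and standard Gaussian $\mathbf F$ and $\mathbf U$. Fix a large $T$ and let $p\to\infty$. The bound (1.3) is then at most $e^{-cp}$, while the error stays above $(c/T)^{(T-1)/4}$. So (1.3) does not hold as stated for independent Gaussian errors.

### 4.2. The best possible error probability

Fix $K_0\ge2$ and $\kappa\ge4$. Let $\mathcal M$ be the set of models satisfying Conditions 2.1–2.2 with $\theta=n$ and $K\le K_0$.

**Theorem 4.1.** *Let $\delta=T^{-1}+p^{-1}\log p$ and $n\ge K_0+2$. With constants depending on $K_0$ and $\kappa$,*
$$(c\delta)^{T/2}\le\inf_{\widetilde K}\sup_{\mathcal M}\mathbb P(\widetilde K\ne K)\le(C\delta)^{T/2}.$$
*The upper bound is attained by $\#\{i:\widehat\lambda_i>C_*p\delta\}$ for a suitable $C_*=C_*(\kappa)$.*

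Since $1/n\le\delta\le C\log n/n$, the logarithm of the minimax error is asymptotic to $-(T/2)\log n$. For $K\ge2$ and any cap $L>K$, the ratio estimator therefore loses at least half of the optimal exponent. The optimal rule is a threshold of the type used by Bai and Ng [3]. Unlike (1.2), it requires a bound on the noise level.

## 5. Conclusions

The error probability of the eigenvalue ratio estimator is governed by the codimension $(p-L)(T-L)$ until near-collinearity of the factors becomes the cheaper way to fail. When that codimension is bounded, the leading constant is universal. Our conditions require a smooth density and imply sub-Gaussian tails, so they neither contain nor are contained in the mixing conditions of [23]. Discrete and heavy-tailed errors are not covered. For $K=1$ and $\nu_L>h/2$, we have proved only an upper bound.

## Supplementary Material

Section A proves Theorems 3.1–3.3, and Section B proves Theorem 4.1. They rely on the lemmas of Section C, which can be read first and which also proves Proposition 2.1.

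### A. Proofs of the main results

#### A.1. Proof of Theorem 3.1

Let $\mathbf M=\mathbf A\mathbf F^\top$, so that $s_j(\mathbf M)\asymp(\theta N/T)^{1/2}s_j(\mathbf F)$ for $j\le K$. By Lemma C.1, $\mathbf Y$ is smooth, both unconditionally and given $\mathbf F$.

Apply Lemma C.2 to the $T\times K$ matrix $\mathbf F$. Its codimensions at ranks $K-1$ and $K-2$ are $h$ and $2(h+1)$. Hence $|\sqrt T/s_K(\mathbf F)|_{3h/4}\le C$ and $|\sqrt T/\rho_{K-1}(\mathbf F)|_{3h/2}\le C$. The same lemma and Hölder's inequality give
$$\mathbb P\{s_K(\mathbf F)\le V\sqrt T\}\le(C|V|_{3h})^h\tag{A.1}$$
for every nonnegative function $V$ of $\mathbf U$ and $s_1(\mathbf F),\dots,s_{K-1}(\mathbf F)$.

Put $Z=s_{K+1}/s_K$. Weyl's inequalities and $Z\le1$ give $Z\le2\|\mathbf U\|/s_K(\mathbf M)$. By independence and Lemma C.4,
$$|Z|_{3h/4}\le C\theta^{-1/2}.\tag{A.2}$$
Up to a null set, the error event is the union of the events $E_i=\{s_{i+1}\le Zs_i\}$ over $i\le L$, $i\ne K$.

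*Upper bound, $i>K$.* Here $Z$ is a function of $s_1,\dots,s_i$. With $\Xi_i=s_i/\rho_i$, Lemma C.2 gives
$$\mathbb P(E_i\mid s_1,\dots,s_i)\le\min(1,4Z\Xi_i)^{\nu_i}.\tag{A.3}$$
Let $r_i=\min(\nu_i,h/2)$. By Hölder's inequality, (A.2) and Lemma C.6,
$$\mathbb P(E_i)\le(4|Z|_{3r_i/2}|\Xi_i|_{3r_i})^{r_i}\le(C\theta^{-1/2})^{r_i}.$$
The exponents below $h/2$ are distinct integers, and at most $T\le C^h$ exponents equal $h/2$. For $\theta\ge\theta_0$, it follows that
$$\sum_{K<i\le L}\mathbb P(E_i)\le(C\theta^{-1/2})^{r_L}.\tag{A.4}$$

*Upper bound, $i<K$.* On $E_i$ we have $s_K^2\le s_1s_{K+1}$. This implies $s_K(\mathbf M)^2\le6\|\mathbf M\|\|\mathbf U\|$, trivially if $s_K(\mathbf M)\le2\|\mathbf U\|$ and by Weyl's inequalities otherwise. Apply (A.1) with $V=C\theta^{-1/4}(\|\mathbf F\|\|\mathbf U\|/\sqrt{TN})^{1/2}$. By Lemma C.4,
$$\mathbb P\Big(\bigcup_{i<K}E_i\Big)\le(C/\theta)^{h/4}.\tag{A.5}$$
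Together, (A.4) and (A.5) prove the upper bound.

*Lower bound, $\nu_L\le h/2$.* Set $a=C_1\nu_L/\sqrt N$ and $b=C_1\sqrt N$, so that $a\le b$. Choose $C_1$ and then $\theta_0$ large. By (A.2) and Lemmas C.2, C.4 and C.6, the inequalities
$$4b\le s_K\le C_1\sqrt{\theta N},\qquad\sqrt N/C_1\le s_{K+1}\le b,\qquad\sum_{j>L}s_j\le a$$
hold together with probability at least $1/2$. Apply Lemma C.3 to this set, with $J=K$ and $\varepsilon=(2C_1^2\sqrt\theta)^{-1}$. On its image, $s_L/s_{L+1}\ge1/\varepsilon>s_K/s_{K+1}$. The image has probability at least $2^{-K-1}(e^{-2C_1^2}\varepsilon)^{\nu_L}\ge(c/\theta)^{\nu_L/2}$.

*Lower bound, $K\ge2$.* Apply Lemma C.3 to $\mathbf F$, with $J=0$, with $K-1$ in place of $L$, and with $a=b=C_1\sqrt T$. Use the set on which all singular values lie in $[\sqrt T/C_1,b]$, which has probability at least $1/2$ for large $C_1$. We find that, with probability at least $(c\varepsilon)^h$,
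$$s_{K-1}(\mathbf F)\ge\sqrt T/C_1,\qquad s_K(\mathbf F)\le C_1\varepsilon\sqrt T.$$
Take $\varepsilon=c_1\theta^{-1/4}$. Given such an $\mathbf F$, Lemmas C.2 and C.4 give $s_{K+1}\ge c\sqrt N$ and $\|\mathbf U\|\le C\sqrt N$ with probability at least $1/2$. For $\theta\ge\theta_0$ we then have
$$s_{K-1}s_{K+1}\ge c\sqrt\theta N,\qquad s_K^2\le C(c_1^2\sqrt\theta+1)N.$$
For small $c_1$ and large $\theta_0$, the event $E_{K-1}$ occurs. The error probability is thus at least $(c/\theta)^{h/4}$. ∎

#### A.2. Proof of Theorem 3.3

Constants may now depend on $d$. Let $x_j=\sqrt Ns_{n+1-j}$, so that $x_1<\dots<x_n$. We identify $x$ with the sequence $(x_j^{-2})$, padded with zeros, in the Banach space of summable sequences. Let $\zeta_n$ be any tight sequence of real functions of $s_1,\dots,s_{K+1}$. We prove a stronger statement.

**Claim.** *The pairs $(x,\zeta_n)$ are tight. Every subsequential limit has the form $(\beta\xi,\zeta)$, where $\beta>0$ is random, $\xi$ is independent of $\zeta$, and the law of $\xi$ depends only on $d$.*

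Ratios do not involve $\beta$, so the claim implies the theorem.

*Step 1: tightness.* Let $m(\ell)=\sum_j\ell/(x_j^2+\ell^2)$. If $x_j\le\ell$, then $m(\ell)\ge j/(2\ell)$. Also $s_i\le s_{i-K}(\mathbf U)$ for $i>K$. Lemma C.5 therefore gives
$$\mathbb P(x_j<cj)\le Ce^{-cj^2}\quad(j\le n),\qquad\mathbb P(x_j>Cj)\le Ce^{-cj^2}\quad(j\le cn).\tag{A.6}$$
The variable $1/x_1$ is tight for square Gaussian matrices [9]. Adding rows increases the smallest singular value, so Lemma C.1 shows that $1/x_1$ is tight here. Thus $x$ is tight. Every limit $y$ almost surely has positive finite coordinates, with $cj\le y_j\le Cj$ for all large $j$.

*Step 2: a change of variables.* By Lemma C.1, $x$ has density proportional to $e^{\psi(x)-\|x\|^2/(2N)}Q_n(x)$, where $\psi$ is convex and $Q_n$ is defined in (C.1). The derivatives $g_j=\partial_j\psi(x)$ satisfy $0\le g_1\le\dots\le g_n$ almost surely. For $\ell\ge1$, put
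$$v(z)=\frac z{z^2+\ell^2},\qquad\Gamma(\ell)=\sum_jg_jv(x_j),\qquad b_j=\frac1{x_j^2+\ell^2}.$$
For $t=\pm\ell/2$, the map $x_j\mapsto x_j+tv(x_j)$ is injective and preserves order and positivity. Its Jacobian, times the ratio of the new and old values of $Q_n$, is a product of factors $1+ta$. The numbers $a$ are the $v'(x_j)$, the $b_j$ repeated $d$ times, and
$$\frac{v(x_j)\pm v(x_l)}{x_j\pm x_l}=(\ell^2\pm x_jx_l)b_jb_l,\qquad j<l.$$
Here $|v'(x_j)|\le b_j$, and the last expression is at most $(b_jb_l)^{1/2}$ in absolute value. Writing $m=m(\ell)=\ell\sum_jb_j$, we obtain
$$|ta|\le\tfrac12,\qquad\Big|\sum a-m^2\Big|\le Cm/\ell,\qquad\sum a^2\le Cm^2/\ell^2.$$
By convexity, the increment of $\psi$ is at least $t\Gamma(\ell)$. The increment of $-\|x\|^2/(2N)$ is at least $-t(n-\ell m)/N-1$. Now use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Since the image of the map has probability at most one,
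$$\mathbb E\exp\Big[\pm\frac\ell2\Big\{m^2+\Gamma(\ell)-\frac{n-\ell m}N\Big\}-C(1+m^2)\Big]\le1.\tag{A.7}$$

*Step 3: the force vanishes.* Since $m(1)$ is tight, (A.7) shows that $\Gamma(1)$ is tight. Monotonicity of the $g_j$ gives
$$g_k\sum_{j\ge k}\frac{x_j}{x_j^2+1}\le\Gamma(1).$$
The sum diverges in probability by (A.6). Hence $g_k\to0$ in probability for each fixed $k$. Moreover,
$$0\le\Gamma(1)-\Gamma(\ell)\le kg_k+\Gamma(1)\ell^2/x_k^2.$$
Letting $n\to\infty$ and then $k\to\infty$, we get $\Gamma(1)-\Gamma(\ell)\to0$ in probability for each fixed $\ell$.

*Step 4: the limit has an asymptotic density.* Pass to a subsequence along which $(x,\zeta_n,\Gamma(1))$ converges in law to $(y,\zeta,\Gamma)$. Let $m_y$ be the function $m$ computed from $y$. It is bounded on $[1,\infty)$, and bounded away from zero, by Step 1. Fatou's lemma carries (A.7) to the limit, with $m_y(\ell)^2+\Gamma-1$ inside the braces. By Markov's inequality and the Borel–Cantelli lemma, almost surely, for all large integers $\ell$,
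$$|m_y(\ell)^2+\Gamma-1|\le\frac2\ell\{2\log\ell+C+Cm_y(\ell)^2\}.$$
So $m_y(\ell)$ converges to some $\alpha>0$. This holds along the reals too, because $m_y(\ell)/\ell$ is monotone. Equivalently, $\sum_j(y_j^2+z)^{-1}\sim\alpha z^{-1/2}$ as $z\to\infty$. The Tauberian theorem for Stieltjes transforms [6, Theorem 1.7.4] gives $\#\{j:y_j\le t\}\sim2\alpha t/\pi$. Thus $\beta=\lim_jy_j/j$ exists in $(0,\infty)$. Put $\xi=y/\beta$.

*Step 5: conditional laws.* Let $\mu_k(\cdot\mid y_{>k})$ be the probability law on $0<z_1<\dots<z_k$ with density proportional to
$$Q_k(z)\prod_{j\le k}\prod_{l>k}(1-z_j^2/y_l^2)_+.$$
It commutes with dilations and depends continuously on the summable sequence $(y_l^{-2})_{l>k}$.

Given $x_{>k}$, the law of $x_{\le k}$ has density $w/\bar w$ with respect to $\mu_k(\cdot\mid x_{>k})$. Here $\bar w$ is the normalizing constant and
$$w(z)=\exp\Big\{\psi(z,x_{>k})-\psi(0,x_{>k})+\frac{kx_{k+1}^2-\|z\|^2}{2N}\Big\}\ge1.$$
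Convexity gives $\psi(x)-\psi(0,x_{>k})\le kg_kx_k$. By Step 3, in probability,
$$w(x_{\le k})\to1,\qquad1/\bar w=\mathbb E\{1/w(x_{\le k})\mid x_{>k}\}\to1.\tag{A.8}$$
The total variation distance between the two laws is at most $1-1/\bar w$. For large $n$, $\zeta_n$ is a function of $x_{>k}$. Passing to the limit against bounded continuous test functions, we find that $y_{\le k}$ has law $\mu_k(\cdot\mid y_{>k})$ given $(y_{>k},\zeta)$. Since $\beta$ is a function of $y_{>k}$, the same holds for $\xi$.

*Step 6: uniqueness.* If $y_l\le y_l'$, then $(1-z^2/y_l^2)_+/(1-z^2/y_l'^2)$ is nonincreasing on $[0,y_l')$. By the FKG inequality stated in Section C, $\mu_k(\cdot\mid y_{>k})$ is therefore stochastically increasing in $y_{>k}$.

Let $\xi'$ be an independent limit of the same kind, from any subsequence of any model with the same $d$. Both $\xi_l/l$ and $\xi_l'/l$ tend to one. For $\varepsilon>0$, the probability that $\xi_l\le(1+\varepsilon)\xi_l'$ for all $l>k$ thus tends to one as $k\to\infty$. Let $\varphi$ be a bounded continuous increasing function of finitely many coordinates, and let $\chi\ge0$ be bounded and measurable. Conditioning as in Step 5 and letting $k\to\infty$ gives
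$$\mathbb E\{\chi(\zeta)\varphi(\xi)\}\le\mathbb E\chi(\zeta)\ \mathbb E\varphi((1+\varepsilon)\xi').$$
The reverse inequality holds with $1-\varepsilon$. Letting $\varepsilon\to0$ shows that $\xi$ is independent of $\zeta$ and has the law of $\xi'$. ∎

#### A.3. Proof of Theorem 3.2

Let $\nu=\nu_L=k(k+d)$. By (A.5), and (A.4) with $L-1$ in place of $L$,
$$\mathbb P(\widehat K_L\ne K)=\mathbb P(E_L)+O(\theta^{-(\nu+1)/2}).$$
Put $\zeta_n=\sqrt\theta Z$ and $\Pi_n=Z^{-\nu}\mathbb P(x_k\le Zx_{k+1}\mid x_{>k})$. Then $\mathbb P(E_L)=\theta^{-\nu/2}\mathbb E(\zeta_n^\nu\Pi_n)$. By (A.2), (A.3) and Lemma C.6, both $\zeta_n^\nu$ and $\zeta_n^\nu\Pi_n$ are bounded in $L^2$ for large $n$. Lemmas C.2 and C.4 give $\mathbb E\zeta_n^\nu\ge c$.

With probability tending to one, $Zx_{k+1}\le x_1$. On that event, monotonicity of $\psi$ gives
$$1\le w(z)\le w(x_{\le k})e^{kx_{k+1}^2/(2N)}\qquad\text{whenever }z_k\le Zx_{k+1}.$$
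By (A.8) and the homogeneity of $Q_k$, we obtain $\Pi_n=\{1+o_p(1)\}\Lambda(x)$, where
$$\Lambda(x)=\frac{\int_\Delta Q_k(z)\,dz}{\int_\Delta Q_k(z)\prod_{j\le k}\prod_{l>k}(1-z_j^2x_{k+1}^2/x_l^2)\,dz},\qquad\Delta=\{0<z_1<\dots<z_k<1\}.$$
The function $\Lambda\ge1$ is continuous and scale invariant. By the claim in Section A.2 and uniform integrability, along any convergent subsequence,
$$\mathbb E(\zeta_n^\nu\Pi_n)/\mathbb E\zeta_n^\nu\to\mathbb E\Lambda(\xi)=:c_{k,d}<\infty.$$
This proves the first assertion.

To evaluate $c_{1,d}$, take $\mathbf Y=\mathbf G$ and $k=1$. Let $\Lambda_n=\lim_{\varepsilon\downarrow0}\varepsilon^{-\nu}\mathbb P(x_1\le\varepsilon x_2\mid x_{>1})$. As above, $\Lambda_n\le(4\Xi_{n-1})^\nu$ and $\Lambda_n=\{1+o_p(1)\}\Lambda(x)$. Hence $\mathbb E\Lambda_n\to c_{1,d}$.

The integral of $e^{-\|s\|^2/2}Q_n(s)$ over ordered positive vectors is [17, Section 3.2]
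$$I_{n,d}=2^{n(n+d)/2-n}\pi^{-n/2}\prod_{j=1}^n\Gamma(j/2)\,\Gamma((d+j)/2),$$
where $\Gamma$ now denotes the gamma function. As $s_n\to0$, its interaction with $s_j$ tends to $s_j^2$, which replaces $d$ by $d+2$. Therefore
$$\mathbb E\Lambda_n=\frac{I_{n-1,d+2}}{(d+1)I_{n,d}}\,\mathbb E\,s_{n-1}(\mathbf G_{(n+d+1)\times(n-1)})^{d+1},$$
and the duplication formula gives
$$\frac{I_{n-1,d+2}}{I_{n,d}}=\frac{2^{(d+1)/2}\,\Gamma((n+d+1)/2)}{d!\,\Gamma(n/2)}\sim\frac{n^{(d+1)/2}}{d!}.$$
This is the stated formula for $c_{1,d}$.

Finally, by Edelman [10], $s_m(\mathbf G_{(m+3)\times m})^2$ has density
$$\frac{\lambda e^{-m\lambda/2}}{2(m+1)}\sum_{j=0}^{m-1}\binom{m+2}{j+3}\frac{\lambda^j}{j!}.$$
Integrating term by term and using dominated convergence,
$$2c_{1,1}=\frac12\sum_{j\ge0}\frac{2^{j+3}}{j!\,(j+3)}=\frac12\int_0^2t^2e^t\,dt=e^2-1.\qquad∎$$

### B. Proof of Theorem 4.1

*Upper bound.* By Lemma C.4, we can choose $C_*$ so that $\mathbb P(\|\mathbf U\|^2>C_*pT\delta)\le p^{-T}\le\delta^{T/2}$. Outside this event, an error forces $s_K(\mathbf F)^2\le4C_*T\delta$. By (A.1), this has probability at most $(C\delta)^{h/2}$. Since $\delta^{-(K-1)/2}\le T^{K_0}\le C^T$, the upper bound follows.

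*Lower bound.* We use the elementary bound $\mathbb P(\chi_T^2\le aT)\ge(ca)^{T/2}$ for $0<a\le1$. Let $\mathbf F$ and $\mathbf U$ be standard Gaussian, and let $\mathbf e_1,\mathbf e_2$ be coordinate vectors.

First compare $\mathbf A=\sqrt p\,\mathbf e_1$ with $\mathbf A=\sqrt p\,(\mathbf e_1,\mathbf e_2)$. Only the second row of $\mathbf Y$ changes its law, from $\mathcal N(0,\mathbf I)$ to $\mathcal N(0,(1+p)\mathbf I)$. On the ball of squared radius $T\log(1+p)$, the first density exceeds the second. The two error probabilities of any estimator thus sum to at least
$$\mathbb P\{(1+p)\chi_T^2\le T\log(1+p)\}\ge(cp^{-1}\log p)^{T/2}.$$

It remains to prove the lower bound $(c/T)^{T/2}$. We may assume that $p$ is large and that $\widetilde K$ has maximal error at most $1/2$. Take $\mathbf A=(\sqrt p\,\mathbf e_1,\boldsymbol a)$, where $a_1=0$ and the other coordinates of $\boldsymbol a$ are independent $\mathcal N(0,2)$. These loadings satisfy Condition 2.1 with probability at least $3/4$.

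Condition on the second column $\boldsymbol f$ of $\mathbf F$, and suppose that $\|\boldsymbol f\|\le1$. Then $\boldsymbol a\boldsymbol f^\top+\mathbf U$ is Gaussian. Its covariance lies between $\mathbf I$ and $3\mathbf I$ and equals its own partial transpose. So the conditional law of $\mathbf Y$ is that of a one-factor model in $\mathcal M$. With conditional probability at least $1/4$, therefore, $\widetilde K=1$ and the loadings are admissible. Since $\mathbb P(\|\boldsymbol f\|\le1)\ge(c/T)^{T/2}$, averaging yields an admissible $\boldsymbol a$ for which the two-factor model has error at least $(c/T)^{T/2}/4$. ∎

### C. Technical lemmas

In Lemmas C.1–C.5, $\mathbf X$ is an $N\times n$ matrix with $d=N-n\ge0$, and $s_i$ and $x_j=\sqrt Ns_{n+1-j}$ refer to $\mathbf X$. Define
$$Q_k(z)=\prod_{j\le k}z_j^d\prod_{j<l\le k}|z_j^2-z_l^2|.\tag{C.1}$$
This function is homogeneous of degree $k(k+d)-k$.

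We use the FKG inequality in the form given by Karlin and Rinott [14]: if a density satisfies $f(z\vee z')f(z\wedge z')\ge f(z)f(z')$, then increasing functions are nonnegatively correlated under it. It applies to every density proportional to $Q_k(z)\prod_j\omega(z_j)$ on ordered positive vectors. Indeed, these vectors form a lattice, and the mixed second derivatives of $\log Q_k$ are nonnegative.

**Lemma C.1.** *Let $\mathbf X$ be smooth. Then so is $\mathbf X+\mathbf M$ for every independent $\mathbf M$. The ordered singular values of $\mathbf X$ have density proportional to $e^{\psi(s)-\|s\|^2/2}Q_n(s)$, where $\psi$ is convex and is nondecreasing in each coordinate on the positive orthant. At points of differentiability, $0<s_i<s_j$ implies $0\le\partial_i\psi\le\partial_j\psi$. The singular values of $\mathbf X$ stochastically dominate those of $\mathbf G$.*

*Proof.* Mixtures of log-convex functions are log-convex, by Hölder's inequality. This proves the first assertion. The Jacobian of the singular value decomposition gives the density, with
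$$e^{\psi(s)}=e^{\|s\|^2/2}\,\mathbb Ef(\mathbf O_1\operatorname{diag}(s)\mathbf O_2),$$
where $\mathbf O_1,\mathbf O_2$ are independent Haar orthogonal matrices and $\operatorname{diag}(s)$ is $N\times n$. Thus $\psi$ is convex and invariant under permutations and sign changes. This gives both monotonicity statements. The case $\psi=0$ is Gaussian, so the domination follows from the FKG inequality. ∎

**Lemma C.2.** *Let $\mathbf X$ be smooth and $0\le i<n$. Define $\rho_i>0$ by*
$$\rho_i^{-2}=s_i^{-2}+\frac1{N-i}\Big(1+\sum_{j\le i}s_j^{-2}\Big).$$
*Then $\mathbb P(s_{i+1}\le y\mid s_1,\dots,s_i)\le(4y/\rho_i)^{\nu_i}$ for all $y>0$. If $i\le K$, then $1/\rho_i\le C(N^{-1/2}+1/s_i)$, and $|\sqrt N/s_{i+1}|_r\le C$ for $1\le r\le3\nu_i/4$.*

*Proof.* Put $k=n-i$ and $q=N-i$, so that $\nu_i=kq$. The conditional density of the last $k$ singular values is proportional to $e^\psi Q_k(z)\prod_l\omega(z_l)$, where
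$$\omega(z)=e^{-z^2/2}\prod_{j\le i}(1-z^2/s_j^2)_+.$$
On $[0,\rho_i/2]$ we have
$$1\ge\omega(z)\ge\exp\Big\{-2z^2\Big(1+\sum_{j\le i}s_j^{-2}\Big)\Big\}\ge e^{-q/2}.$$
We may assume $y\le\rho_i/2$. Dilate the set $\{s_{i+1}\le y\}$ by $\rho_i/(2y)$. This does not decrease $\psi$, so it multiplies the conditional probability by at least $\{\rho_i/(2y)\}^{kq}e^{-kq/2}$. The result is at most one, which proves the first bound.

For $i\le K$ we have $q\ge N/(K+1)$, which gives the bound on $1/\rho_i$. Integrating the conditional tail gives $|1/s_{i+1}|_r\le16|1/\rho_i|_r$. Since $\nu_j\ge\nu_i$ for $j\le i$, induction from $\rho_0=\sqrt N$ completes the proof. ∎

**Lemma C.3.** *Let $\mathbf X$ be smooth, $0\le J<L<n$, $0<a\le b$ and $0<\varepsilon\le1$. Let $B$ be a Borel set of ordered vectors on which $s_J\ge4b$, $s_{J+1}\le b$ and $\sum_{j>L}s_j\le a$. Let $\mathcal T$ add $a$ to $s_{J+1}$ and multiply $s_{L+1},\dots,s_n$ by $\varepsilon$. Then*
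$$\mathbb P(s\in\mathcal TB)\ge2^{-J}e^{-2ab}\varepsilon^{\nu_L}\,\mathbb P(s\in B).$$

*Proof.* The map preserves the order on $B$. By Lemma C.1, almost everywhere on $B$,
$$\psi(\mathcal Ts)-\psi(s)\ge a\,\partial_{J+1}\psi-\sum_{j>L}s_j\partial_j\psi\ge0.$$
The Gaussian weight is multiplied by at least $e^{-2ab}$. The Jacobian and the factors of $Q_n$ involving only indices above $L$ together contribute $\varepsilon^{\nu_L}$. Each factor $s_j^2-s_{J+1}^2$ with $j\le J$ keeps at least $3/4$ of its value. No other factor decreases. ∎

**Lemma C.4.** *If $\mathbf X$ is regular, then $\mathbb P\{\|\mathbf X\|>C(\sqrt N+t)\}\le e^{-t^2}$ for $t\ge0$. Hence $\big|\|\mathbf X\|\big|_r\le C(\sqrt N+\sqrt r)$.*

*Proof.* Let $V=\langle\mathbf B,\mathbf X\rangle$ with $\|\mathbf B\|_{\mathbb F}=1$, and let $V_a=a\tanh(V/a)$. Taking $\Phi=V_a^{2j-1}\mathbf B$ in (2.1) gives
$$\mathbb EV_a^{2j}\le\mathbb E(VV_a^{2j-1})\le\kappa(2j-1)\,\mathbb EV_a^{2j-2}.$$
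Letting $a\to\infty$, we get $\mathbb EV^{2j}\le\kappa^j(2j-1)!!$, so $V$ is sub-Gaussian. A union bound over $1/4$-nets of the two unit spheres finishes the proof. ∎

**Lemma C.5.** *Let $m(\ell)=\sum_j\ell/(x_j^2+\ell^2)$ for $\ell\ge1$.*

(i) *If $\mathbf X$ is smooth, then $|m(\ell)|_r\le C(1+\sqrt r/\ell)$ for $r\ge1$. In particular, $\mathbb P\{m(\ell)>C_0\}\le e^{-\ell^2}$ for a constant $C_0$.*

(ii) *If $\mathbf X$ is regular, there is a constant $D$ such that $\mathbb P(x_j>D\ell)\le Ce^{-c\ell^2}$ whenever $D(j+d)\le\ell\le N$.*

*Proof.* Put $\eta=\ell/\sqrt N$, $\mathbf R=(\mathbf X^\top\mathbf X+\eta^2\mathbf I)^{-1}$, $\mathbf W=\mathbf X\mathbf R$ and $m=m(\ell)$. Then $\operatorname{tr}\mathbf R=Nm/\ell$ and $\nabla m=-2(\ell/N)\mathbf W\mathbf R$. Consequently,
$$\langle\mathbf X,\mathbf W\rangle=n-\ell m,\qquad\|\mathbf W\|_{\mathbb F}^2\le Nm/\ell,\qquad\|\nabla m\|_{\mathbb F}\|\mathbf W\|_{\mathbb F}\le2Nm/\ell^2.$$
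The derivative of $\mathbf W$ in the direction $\mathbf E$ is
$$\eta^2(\mathbf X\mathbf X^\top+\eta^2\mathbf I)^{-1}\mathbf E\mathbf R-\mathbf W\mathbf E^\top\mathbf W.$$
The first term is a positive semidefinite operator on $\mathbf E$, with trace $(d+\ell m)Nm/\ell$. The contraction of $\mathbf E\mapsto\mathbf W\mathbf E^\top\mathbf W$ with $\tau$ is
$$\sum\tau_{it,js}W_{is}W_{jt}=\langle\mathbf W,\widetilde\tau\mathbf W\rangle.$$
We apply (2.1) to $\Phi=\phi(m)\mathbf W$ for suitable $\phi\ge0$.

(i) Since $m$ is decreasing in the singular values, Lemma C.1 lets us take $\mathbf X=\mathbf G$. Then $\tau=\widetilde\tau=\mathbf I$. With $\phi(m)=m^r$, we obtain
$$\mathbb Em^{r+2}\le\mathbb Em^{r+1}/\ell+(1+2r/\ell^2)\,\mathbb Em^r.$$
So $|m|_{r+2}^2\le|m|_{r+2}+1+2r/\ell^2$, which proves the moment bound. Markov's inequality with $r=\ell^2$ gives the tail bound.

(ii) For regular $\mathbf X$, the same computation yields
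$$\mathbb E\Big\{\frac{n-\ell m}N\,\phi(m)\Big\}\le\kappa\,\mathbb E\Big[\Big\{m^2+\frac{(d+1)m}\ell\Big\}\phi(m)+\frac{2m}{\ell^2}|\phi'(m)|\Big].$$
Let $m_0=1/(120\kappa)$ and $D=\max(2,4C_0)/m_0$. Then $2(d+1)\le\ell\le N$, and so $n\ge N/2$.

Suppose $0<a\le2m_0-\ell^{-2}$. Choose a $C^1$ function $0\le\phi\le1$ that equals one on $[0,a]$, vanishes beyond $a+\ell^{-2}$, and satisfies $|\phi'|\le2\ell^2$. The last display gives
$$\tfrac14\mathbb P(m\le a)\le10\kappa m_0\,\mathbb P(m\le a+\ell^{-2})=\tfrac1{12}\mathbb P(m\le a+\ell^{-2}).$$
Iterating $\lfloor m_0\ell^2\rfloor$ times from $a=m_0$, we get $\mathbb P\{m(\ell)\le m_0\}\le Ce^{-c\ell^2}$.

If $x_j>D\ell$ and $m(D\ell)\le C_0$, then $m(\ell)\le j/\ell+2m(D\ell)/D\le m_0$. Together with (i), this proves (ii). ∎

**Lemma C.6.** *Let $\mathbf Y=\mathbf M+\mathbf U$, where $\mathbf U$ is regular and $\mathbf M$ is independent of $\mathbf U$ with rank at most $K$, $K\ge0$. For $K<i<n$, put $q=N-i$, $r=3\min(q^2,N)$, $S=\sqrt Ns_i/q$ and $\Xi_i=s_i/\rho_i$, all for $\mathbf Y$. Then $|S|_{2r}\le C$ and $|\Xi_i|_r\le C$.*

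*Proof.* By Weyl's inequality, $qS\le x_j(\mathbf U)$ with $j=n-i+K+1$, and $j+d\le(K+2)q$. If $D(K+2)q>N$, then $S\le C\|\mathbf U\|/\sqrt N$, and Lemma C.4 bounds $|S|_{2r}$.

Otherwise, Lemma C.5(ii) gives $\mathbb P(S>Dt)\le Ce^{-ct^2q^2}$ for $D(K+2)\le t\le N/q$. Since $r\le3q^2$, it follows that $|\min(S,DN/q)|_{2r}\le C$. Since $r\le3N$, the Cauchy–Schwarz inequality and Lemma C.4 give
$$|S\,1\{S>DN/q\}|_{2r}\le CN(Ce^{-cN^2})^{1/(4r)}\le C.$$

For $l\le i$ we have $s_i^2/s_l^2\le(s_i^2+q^2/N)/(s_l^2+q^2/N)$. Summing over $l$ gives $\Xi_i^2\le(1+S^2)\{1+m(q)\}$. The bound on $\Xi_i$ follows from Lemma C.5(i) and the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 2.1.** (i) The covariance of $\mathbf U$ lies between $2\pi b\mathbf I$ and $2\pi B\mathbf I$, so a multiple of $\mathbf U$ is smooth. Take $\tau$ to be this covariance. By stationarity, $\widetilde\tau$ is the covariance of the time-reversed series $(\boldsymbol u_{-1},\dots,\boldsymbol u_{-T})$, which obeys the same bound.

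(ii) The matrix $\mathbf U/b$ is smooth by Lemma C.1. Absorb $\boldsymbol e_t$ into $\boldsymbol z_t$, increasing $a_0$ by $b$. Let $\boldsymbol z^*=\varrho\boldsymbol z+(1-\varrho^2)^{1/2}\boldsymbol z'$, where $\boldsymbol z'$ is an independent copy of $\boldsymbol z$ and $\varrho$ is independent and uniform on $[0,1]$. For functions in the Gaussian Sobolev space, the covariance identity [18, Section 2.9] reads
$$\operatorname{Cov}\{\varphi(\boldsymbol z),\chi(\boldsymbol z)\}=\mathbb E\langle\nabla\varphi(\boldsymbol z^*),\nabla\chi(\boldsymbol z)\rangle.$$
It gives (2.1) with $\tau=\mathbf J(\boldsymbol z^*)\mathbf J(\boldsymbol z)^\top$, where $\mathbf J$ is the Jacobian of $\mathbf U$. The $(t,s)$ blocks of both $\tau$ and $\widetilde\tau$ have norm at most $\sum_ra_{t-r}a_{s-r}$. Schur's test bounds both matrices by $(B+b)^2$.

(iii) By Caffarelli's contraction theorem [7], $\boldsymbol e_t$ is a $b^{-1/2}$-Lipschitz image of a standard Gaussian vector. The kernel is then constructed as in (ii).

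For smoothness, write $\operatorname{vec}\mathbf U=\mathbf L\boldsymbol e$ plus an independent remainder, where $\boldsymbol e$ collects finitely many innovations. The spectral bound and $\operatorname{Cov}(\boldsymbol e_t)\preceq b^{-1}\mathbf I$ allow us to include enough of them that $\mathbf L\mathbf L^\top\succeq b^2\mathbf I$. Write $\mathbf L=(\mathbf L\mathbf L^\top)^{1/2}\mathbf O$, where $\mathbf O$ has orthonormal rows. The vector $\sqrt B\,\boldsymbol e$ is smooth. Its marginal $\sqrt B\,\mathbf O\boldsymbol e$ is smooth because mixtures preserve log-convexity. Smoothness is also preserved by invertible linear maps whose inverse is a contraction, and by adding an independent term. Hence $\sqrt B\,\mathbf U/b$ is smooth. ∎

## References

[1] Ahn, S.C. and Horenstein, A.R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica* **81** 1203–1227.

[2] Atkin, M., Charlier, C. and Zohren, S. (2016). On the ratio probability of the smallest eigenvalues in the Laguerre Unitary Ensemble. arXiv:1611.00631.

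[3] Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* **70** 191–221.

[4] Banks, J., Garza-Vargas, J., Kulkarni, A. and Srivastava, N. (2020). Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930.

[5] Bianchi, P., Debbah, M., Maïda, M. and Najim, J. (2011). Performance of statistical tests for single-source detection using random matrix theory. *IEEE Trans. Inf. Theory* **57** 2400–2419.

[6] Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge: Cambridge Univ. Press.

[7] Caffarelli, L.A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214** 547–563.

[8] Dereudre, D., Hardy, A., Leblé, T. and Maïda, M. (2021). DLR equations and rigidity for the Sine-beta process. *Comm. Pure Appl. Math.* **74** 172–222.

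[9] Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* **9** 543–560.

[10] Edelman, A. (1991). The distribution and moments of the smallest eigenvalue of a random matrix of Wishart type. *Linear Algebra Appl.* **159** 55–80.

[11] Fernandez V, M. and Polavarapu, A.R. (2026). Intermediate singular values of random matrices under second-moment and anti-concentration assumptions. arXiv:2608.30722.

[12] Hachem, W., Hardy, A. and Najim, J. (2016). Large complex correlated Wishart matrices: Fluctuations and asymptotic independence at the edges. *Ann. Probab.* **44** 2264–2348.

[13] Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* **91** 151–204.

[14] Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* **10** 467–498.

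[15] Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: Inference for the number of factors. *Ann. Statist.* **40** 694–726.

[16] Molag, L.D. and Stevens, M. (2021). Universality for conditional measures of the Bessel point process. *Random Matrices Theory Appl.* **10**.

[17] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*. New York: Wiley.

[18] Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge: Cambridge Univ. Press.

[19] Śniady, P. (2002). Random regularization of Brown spectral measure. *J. Funct. Anal.* **193** 291–313.

[20] Szarek, S.J. (1991). Condition numbers of random matrices. *J. Complexity* **7** 131–149.

[21] Tao, T. and Vu, V. (2010). Random matrices: The distribution of the smallest singular values. *Geom. Funct. Anal.* **20** 260–297.

[22] Wei, F. (2016). Upper bound for intermediate singular values of random matrices. arXiv:1606.03931.

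[23] Zhang, L., Zhou, W. and Wang, H. (2022). Non-asymptotic properties of spectral decomposition of large Gram-type matrices and applications. *Bernoulli* **28** 1224–1249.

[24] Zhu, X., Wang, T. and Zhu, L. (2016). Dimensionality determination: A thresholding double ridge ratio criterion. arXiv:1608.04457.
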